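# The Minimax Cost of Nuclear-Norm Identification in Nonignorable Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the generalized nonignorable missing mechanism, the parameter matrix is identified only up to an additive constant. A, Zhang, Zeng and Zhang (2025) fix this constant by minimizing the nuclear norm. Their error bound for the resulting matrix requires a margin that vanishes in the presence of generic row or column effects. We determine how accurately this matrix can be estimated without a margin. For an $n\times n$ matrix with an interaction of fixed rank $d\ge2$ and observation probabilities at least $p$, the minimax root mean square error has exact order $(np)^{-1/4}$, the square root of the usual rate. For Gaussian data missing completely at random at a fixed rate, it is $n^{-1/4-1/(16d-8)}$ up to logarithms, for every $d\geq1$. Thus the rank enters the exponent, and unknown observation probabilities cost a further power of $n$.

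*Keywords:* missing not at random, identification, nuclear norm, nonsmooth functional, moment matching

## 1 Introduction

Noisy matrix completion estimates a low-rank matrix from a corrupted subset of its entries. When the rank is fixed and a fraction $p$ of an $n\times n$ matrix is observed at random, the root mean square error is of order $(np)^{-1/2}$ up to logarithms (Negahban and Wainwright 2012; Klopp 2014).

In recommendation data, the chance of seeing a rating often depends on the rating. Chen et al. (2026) model the data and the missing pattern jointly. Li et al. (2024) and A et al. (2025) instead eliminate an unknown selection function through the pairwise conditional likelihood of Liang and Qin (2000). They recover the parameter matrix up to an additive constant.

To remove this ambiguity, A et al. replace $M$ by its shift $\mathcal T(M)$ of smallest nuclear norm. The choice is built into the method: an unconstrained minimizer of a shift-invariant loss plus a nuclear norm penalty is a fixed point of $\mathcal T$. Their Theorem 3.3 transfers error bounds to $\mathcal T(M_\star)$ after dividing by a margin $\mathfrak B(M_\star)$. Moon and Weidner (2018, Proposition 1) impose a related strict inequality to identify the coefficient of a low-rank regressor in panel data. The margin can be zero, and then the transfer gives nothing. We therefore ask: *what is the minimax rate for the identified matrix $\mathcal T(M_\star)$ itself?*

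Several deterministic aspects of this problem have been studied. Hoheisel and Paquette (2022) characterize uniqueness in nuclear norm minimization, and Nghia (2024, Lemma 4.2) proves a global quadratic growth condition. Wang, Zhang and Xu (2026) study smoothing bias at boundary minima along a fixed line of matrices. On the statistical side, Thépaut and Verzelen (2021) estimate Schatten norms in Gaussian noise. To our knowledge, no minimax rate is known for the location of a nuclear norm minimum.

We obtain three results. (i) The map $\mathcal T$ is Hölder continuous with the optimal exponent $1/2$, without any margin. (ii) Under the generalized nonignorable mechanism, every estimator suffers this square-root loss, and a plug-in estimator is optimal. (iii) For Gaussian data with uniform sampling, part of the loss can be recovered, and we find the exact exponent for each rank.

Section 2 gives the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement Material that follows.

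**Notation.** The spectral, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_\star$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$. We assume $n_1\le n_2$ and set $u=\mathbf 1_{n_1}/\sqrt{n_1}$ and $v=\mathbf 1_{n_2}/\sqrt{n_2}$. Positive constants $c,C$ depend only on the parameters $d,\alpha,\kappa$ below, and also on $p$ in Theorem 3.3.

## 2 Nuclear-Norm Identification and Matrix Estimation

### 2.1 The Observation Model

We use the model of A et al. (2025). With respect to a fixed measure, $X_{ij}$ has density proportional to
$$\exp\{x m_{ij}+f(x)\}.\tag{1}$$
It is observed when $W_{ij}=1$, where
$$\mathbb P(W_{ij}=1\mid X_{ij})=a_{ij}\pi(X_{ij}).\tag{2}$$
The functions $f,\pi$ and the numbers $a_{ij}$ are unknown.

### 2.2 The Identified Parameter

We rescale $M=(m_{ij})$ to $A=M/\sqrt{n_1n_2}$, so that Frobenius error for $A$ is root mean square error for $M$. There is a unique decomposition
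$$A=(u^\top Av)\,uv^\top+rv^\top+uq^\top+D$$
with $r\perp u$, $q\perp v$, $u^\top D=0$ and $Dv=0$. Here $r$ and $q$ are the row and column effects, and $D$ is the interaction. Write $A^\circ=rv^\top+uq^\top+D$. Our parameter class is
$$\mathcal A_d=\{A:\ \sqrt{n_1n_2}\,\|A\|_\infty\le\alpha,\ \operatorname{rank}D\le d\}.$$
It contains all bounded matrices of rank at most $d$. The difference of two members has rank at most $2d+2$, also after a shift.

Adding $t$ to every entry of $M$ adds $tuv^\top$ to $A$. Define
$$F_A(t)=\|A+tuv^\top\|_\star,\qquad t_A=\arg\min_tF_A(t),\qquad \mathcal T(A)=A+t_Auv^\top.$$
Then $\mathcal T(A)=A^\circ+\tau(A)uv^\top$, where $\tau(A)=u^\top\mathcal T(A)v$ is the average entry of $\mathcal T(M)$.

Let $U,V$ hold the singular vectors of $\mathcal T(A)$ for its nonzero singular values. The margin of A et al. is
$$\mathfrak B=\|(I-UU^\top)u\|\,\|(I-VV^\top)v\|-|u^\top UV^\top v|.$$
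Suppose that $q$ is outside the row space of $D$, and let $h\neq0$ be its projection on $\ker D$. Then $\mathcal T(A)h=\|h\|^2u$, so the first term of $\mathfrak B$ vanishes. The same argument applies to $r$. A positive margin therefore requires both main effects to lie exactly in the spans of the interaction factors.

### 2.3 The Proposed Estimators

**Plug-in estimator.** Let $p$ be a lower bound on the observation probabilities. Among subsets $\Omega$ of the observed entries, choose one minimizing $\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top\|$, using $W$ alone. Related balancing steps appear in Cheng and Ge (2018) and Wang et al. (2021). With $N=|\Omega|$ and $\kappa$ as in Assumption (c) below, put
$$\mathcal L(M)=\frac{\lfloor N/2\rfloor}{\binom N2}\sum_{\{e,e'\}\subset\Omega}1\{|X_e-X_{e'}|\le1/\kappa\}\log\left(1+e^{-(X_e-X_{e'})(m_e-m_{e'})}\right),$$
and take $\mathcal L=0$ if $N<2$. Let $\hat A$ minimize $\mathcal L(\sqrt{n_1n_2}A)$ over $\mathcal A_d$. The estimator is $\mathcal T(\hat A)$.

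**Resolvent estimator.** For Gaussian data with uniform sampling, we fit a more accurately estimable feature of $A$. For $s>0$, let
$$K=sI+\mathcal J(A),\qquad \mathcal J(A)=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.$$
Write $K$ in an orthonormal basis that starts with $(u,0)$ and $(0,v)$, and let $K_{11}$ be its leading $2\times2$ block. Block inversion gives
$$T_A(s):=K_{11}-K_{12}K_{22}^{-1}K_{21}=\begin{pmatrix}\psi&\omega\\-\omega&\phi\end{pmatrix},$$
where
$$\begin{gathered}\phi=s+s\,r^\top(s^2I+DD^\top)^{-1}r,\qquad \psi=s+s\,q^\top(s^2I+D^\top D)^{-1}q,\\ \omega=u^\top Av-r^\top D(s^2I+D^\top D)^{-1}q.\end{gathered}\tag{3}$$
We estimate $T_A(s)$ for $s$ above the noise level, fit a member of $\mathcal A_d$ to this estimate, and apply $\mathcal T$. Section S.6 gives the full definition.

## 3 Statistical Guarantee

We begin with a deterministic result that holds at every rank.

**Theorem 3.1.** *For every $A$, the minimizer $t_A$ is unique and $|\tau(A)|\le\|D\|$. With $S=2\|\mathcal T(A)\|$,*
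$$F_A(t_A+t)-F_A(t_A)\ge\sqrt{S^2+t^2}-S\qquad(t\in\mathbb R).\tag{4}$$
*For another matrix $A'$, define*
$$\zeta=\{F_A(t_{A'})-F_A(t_A)\}-\{F_{A'}(t_{A'})-F_{A'}(t_A)\}.$$
*Then*
$$|t_A-t_{A'}|^2\le2S\zeta+\zeta^2,\qquad 0\le\zeta\le2\|A-A'\|_\star.\tag{5}$$

Inequality (4) is a sharp rank-one form of quadratic growth. Equality holds for all $t$ when $A=uy^\top+xv^\top$ with unit vectors $x\perp u$ and $y\perp v$. On $\mathcal A_d$, the theorem gives $|t_A|\le2\alpha$ and $\|\mathcal T(A)\|_F\le2\alpha$.

The next lemma shows how a perturbation of size $\sigma^2$ can move $\tau$ by order $\sigma$. Fix unit vectors $x\perp u$ and $y\perp v$ with $\|x\|_\infty\le2/\sqrt{n_1}$ and $\|y\|_\infty\le2/\sqrt{n_2}$. Call $R$ *admissible* if $u^\top R=x^\top R=0$ and $Ry=0$.

**Lemma 3.1.** *Let $\theta,\sigma\in(0,1]$, let $R$ be admissible with $\|R\|_\star\le K_0$, and let $\gamma(R)$ minimize*
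$$\Phi_R(\gamma)=\gamma^2/2+\|R+(\theta-\gamma)xv^\top\|_\star.$$
*If $\|\tilde R-R\|_\star\le\delta\le1$ and*
$$A=(u+\sigma x)(y+\sigma\theta v)^\top+\sigma^2\tilde R,\tag{6}$$
*then $|\tau(A)/\sigma-\gamma(R)|\le C_{K_0}\sqrt{\sigma+\delta}$. Moreover, $\gamma(R)=\theta$ if and only if $\theta\le\operatorname{dist}(v,\operatorname{row}R)$.*

A poor modulus of continuity does not by itself determine a minimax rate, since a scalar functional may be easier to estimate than the whole matrix. We settle the statistical question under the following conditions.

**Assumption.**

- **(a)** The true matrix $A_\star$ belongs to $\mathcal A_d$.
- **(b)** The pairs $(X_{ij},W_{ij})$ are independent and follow (1) and (2), with $\mathbb P(W_{ij}=1)\ge p$.
- **(c)** For distinct entries $e,e'$, $\ \mathbb P(\kappa\le|X_e-X_{e'}|\le1/\kappa\mid W_e=W_{e'}=1)\ge\kappa$.

We fix $\kappa>0$ small enough that (c) holds when $X_{ij}\sim N(m_{ij},1)$, $|m_{ij}|\le\alpha$ and $\pi\equiv1$.

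**Theorem 3.2.** *Suppose that $d\ge2$, $p\le1/2$, $n_1p\ge C$ and $n_2p\ge\log n_2$. With the supremum over all models satisfying (a)–(c),*
$$c(n_1p)^{-1/4}\le\inf_{\tilde A}\sup\mathbb E\|\tilde A-\mathcal T(A_\star)\|_F\le C(n_1p)^{-1/4}.$$
*The plug-in estimator attains the upper bound. It also satisfies*
$$\mathbb P\{\|\hat A^\circ-A_\star^\circ\|_F>t(n_1p)^{-1/2}\}\le C/t+1/n_2\qquad(t>0).\tag{7}$$
*The lower bound holds already for Gaussian data, $\pi\equiv1$ and $\operatorname{rank}A_\star\le2$.*

By (7), the entire loss comes from the single number $\tau(A_\star)$. The theorem also shows that the margin in Theorem 3.3 of A et al. cannot be dropped by any change of estimator. This remains true for fixed $p$, when all observation probabilities are comparable.

The lower bound uses the unknown $a_{ij}$ to hide the averages of a few rows. When the sampling is uniform and the noise is Gaussian, the answer changes.

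**Theorem 3.3.** *Fix $d\ge1$ and a known $p\in(0,1]$. Let $n_1=n_2=n$, and let $X_{ij}\sim N(m_{ij},1)$ and $W_{ij}\sim\mathrm{Bernoulli}(p)$ all be independent. For $n\ge C$,*
$$c\,n^{-\frac14-\frac1{16d-8}}\le\inf_{\tilde A}\sup_{A_\star\in\mathcal A_d}\mathbb E\|\tilde A-\mathcal T(A_\star)\|_F\le C\,n^{-\frac14-\frac1{16d-8}}\log^{3/2}n.$$
*The resolvent estimator attains the upper bound.*

For $d=1,2,3$ these rates are $n^{-3/8}$, $n^{-7/24}$ and $n^{-11/40}$. Each is polynomially slower than the rate $n^{-1/2}$ for $A_\star$, and polynomially faster than the rate $n^{-1/4}$ of Theorem 3.2.

The dependence on $d$ resembles the dependence on the number of components in finite mixtures (Heinrich and Kahn 2018; Wu and Yang 2020). One factor of the interaction supplies the amplification in Lemma 3.1. The other $d-1$ factors lie below the noise level and match moments, following the lower-bound method of Lepski et al. (1999).

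## 4 Conclusion

Nuclear-norm identification always gives a well-defined parameter, but that parameter cannot be estimated uniformly at the matrix completion rate. Rankings of entries are unaffected. When the entries themselves are reported, (7) shows that centering by the mean avoids the loss.

We do not claim that our two estimators run in polynomial time. Theorem 3.1 does apply to any estimator of $A_\star^\circ$, including a convex one: if its error is $\delta$, truncating it to rank $d+2$ and applying $\mathcal T$ gives error $O(\delta+\sqrt\delta)$. The case $d=1$ of Theorem 3.2, vanishing $p$ in Theorem 3.3, and growing rank remain open.

## Supplement Material

### S.1 Standard Tools

Besides symmetrization and contraction for Rademacher sums, we use four facts.

**(F1)** Let an $n_1\times n_2$ matrix $\Xi$ have independent centered entries bounded by $1$. Suppose that the variances in each row and column sum to at most $V$, where $V\ge\log n_2$. Then $\mathbb E\|\Xi\|\le C\sqrt V$ and $\mathbb P(\|\Xi\|>C\sqrt V)\le1/n_2$ (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13).

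**(F2)** Let an $n\times n$ matrix $\Xi$ have independent centered entries of sub-Gaussian norm at most $b$. Then $\mathbb E\|\Xi\|\le Cb\sqrt n$ and $\mathbb P(\|\Xi\|>Cb\sqrt n)\le2e^{-n}$ (Vershynin 2018, Theorem 4.4.5).

**(F3)** Let $Q_0$ have density $e^{-V}$ on an open convex set, with $\nabla^2V\succeq I/2$. For $Q_1$ with a smooth positive density relative to $Q_0$,
$$\mathrm{KL}(Q_1,Q_0)\le\mathbb E_{Q_1}\|\nabla\log(dQ_1/dQ_0)\|^2.$$
This is the Bakry–Émery logarithmic Sobolev inequality; see Bobkov and Ledoux (2000).

**(F4)** Suppose that two priors give probability at least $9/10$ to two subsets of the model whose $\tau$-values are at least $\Delta$ apart. If the marginal laws of the data are within $1/2$ in total variation, the minimax risk is at least $\Delta/20$. This follows from Le Cam's testing bound and $\|\tilde A-\mathcal T(A)\|_F\ge|u^\top\tilde Av-\tau(A)|$.

### S.2 Proofs of Theorem 3.1 and Lemma 3.1

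*Proof of Theorem 3.1.* The function $F_A$ is convex and coercive. Take any minimizer $t_A$ and put $B=A+t_Auv^\top$. The optimality condition gives a matrix $Z$ with
$$\|Z\|\le1,\qquad\langle Z,B\rangle=\|B\|_\star,\qquad u^\top Zv=0.$$
The matrix
$$O=\begin{pmatrix}Z&(I-ZZ^\top)^{1/2}\\(I-Z^\top Z)^{1/2}&-Z^\top\end{pmatrix}$$
is orthogonal. Pad $B,u,v$ with zeros to its size. Then $P=O^\top B$ satisfies $\operatorname{tr}P=\|P\|_\star$, so $P$ is symmetric and positive semidefinite. The unit vector $z=O^\top u$ is orthogonal to $v$.

Let $Q$ rotate $v$ towards $z$ through an angle $\vartheta$ and fix $\{v,z\}^\perp$. By symmetry of $P$,
$$\begin{aligned}F_A(t_A+t)&\ge\langle Q,P+tzv^\top\rangle\\&=\operatorname{tr}P-(1-\cos\vartheta)(v^\top Pv+z^\top Pz)+t\sin\vartheta\\&\ge F_A(t_A)-S+S\cos\vartheta+t\sin\vartheta.\end{aligned}$$
Maximizing over $\vartheta$ proves (4), and hence uniqueness.

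Symmetry of $P$ also gives $\tau(A)=z^\top Pv=v^\top Pz=(Zv)^\top B(Z^\top u)$, where the last expression is in the original dimensions. The vectors $Zv\perp u$ and $Z^\top u\perp v$ have norm at most one. We may therefore replace $B$ by $D$, which gives $|\tau(A)|\le\|D\|$.

Finally, $\zeta\ge F_A(t_{A'})-F_A(t_A)$ by optimality of $t_{A'}$. Thus (4) gives the first part of (5), and the triangle inequality gives the second. ∎

*Proof of Lemma 3.1.* The shifts of $A$ are
$$A_\gamma=A+\sigma(\gamma-\theta)uv^\top=(u+\sigma x)(y+\sigma\gamma v)^\top+\sigma^2\{\tilde R+(\theta-\gamma)xv^\top\}.$$
If $\hat\gamma$ minimizes $\|A_\gamma\|_\star$, then $|\tau(A)-\sigma\hat\gamma|\le\sigma^2\delta$. Since $\|D\|\le\sigma+\sigma^2(K_0+1)$, Theorem 3.1 bounds $|\hat\gamma|$ by a constant. Also $|\gamma(R)|\le1$, because the second term of $\Phi_R$ is $1$-Lipschitz. It therefore suffices to consider bounded $\gamma$.

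The matrix $N_\gamma=R+(\theta-\gamma)xv^\top$ satisfies $u^\top N_\gamma=0$ and $N_\gamma y=0$. Projecting out $u+\sigma x$ on the left and $y+\sigma\gamma v$ on the right changes it by $O(\sigma)$ in nuclear norm. The projected matrix and the first term of $A_\gamma$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Hence
$$\|A_\gamma\|_\star=1+\sigma^2/2+\sigma^2\{\Phi_R(\gamma)+O(\sigma+\delta)\}.$$
The first claim follows because $\Phi_R$ is $1$-strongly convex.

Since $x$ is orthogonal to the column space of $R$, the subdifferential of $t\mapsto\|R+txv^\top\|_\star$ at zero is $[-b,b]$, with $b=\operatorname{dist}(v,\operatorname{row}R)$. Thus $0\in\partial\Phi_R(\theta)$ exactly when $\theta\le b$. ∎

Both lower bounds use $A_\star=\beta A$, with $A$ as in (6) and $\beta=\alpha/10$. The first term of (6) then contributes at most $9\alpha/10$ to each $|m_{ij}|$. Also $\tau(\beta A)=\beta\tau(A)$.

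### S.3 The Upper Bound in Theorem 3.2

We can couple $W$ to dominate a matrix of independent Bernoulli($p$) entries. By (F1), with probability at least $1-1/n_2$,
$$\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top\|\le C\sqrt{n_2p}.\tag{8}$$
Condition on any such $W$. By (8), $N\ge2$, and each row and column contains at most $Cn_2p$ elements of $\Omega$. The observed values are conditionally independent, with densities proportional to $\exp\{xm_{\star,e}+f(x)\}\pi(x)$.

For a candidate $M$, let $\Gamma$ be $M-M_\star$ minus its average over $\Omega$. Then $\|\Gamma\|_\infty\le4\alpha$ and $\operatorname{rank}\Gamma\le2d+2$. Put $\mathcal R(M)=\mathbb E\{\mathcal L(M)-\mathcal L(M_\star)\}$.

*Curvature.* Given the unordered values $\{X_e,X_{e'}\}$, their assignment to $e,e'$ follows the logistic law in $\mathcal L$. When the pair is retained, the log-odds are bounded by $2\alpha/\kappa$. Its expected excess loss is an average of Bernoulli Kullback–Leibler divergences, which by (c) is at least $c(\Gamma_e-\Gamma_{e'})^2$. Summing over pairs and using (8),
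$$\mathcal R(M)\ge c\sum_{e\in\Omega}\Gamma_e^2\ge c\{p\|\Gamma\|_F^2-C\sqrt{n_2p}\,\|\Gamma\circ\Gamma\|_\star\}.$$
The matrix $\Gamma\circ\Gamma$ has rank at most $(2d+2)^2$, so $\|\Gamma\circ\Gamma\|_\star\le C\|\Gamma\|_F$. Consequently,
$$\mathcal R(M)\ge cp\|\Gamma\|_F^2\quad\text{whenever}\quad\|\Gamma\|_F\ge C\sqrt{n_2/p}.\tag{9}$$

*Fluctuation.* As in Hoeffding (1963), $\mathcal L$ is the average, over all choices of $\lfloor N/2\rfloor$ disjoint pairs $(e_l,e_l')$, of the sum of their losses. For a fixed choice, the summands are independent and $1/\kappa$-Lipschitz in $\Gamma_{e_l}-\Gamma_{e_l'}$. Symmetrization and contraction reduce the fluctuation to that of $\sum_l\varepsilon_l(\Gamma_{e_l}-\Gamma_{e_l'})$, with Rademacher signs $\varepsilon_l$.

This sum is a difference of inner products of $\Gamma$ with two random sign matrices supported on $\Omega$. Each has expected spectral norm at most $C\sqrt{n_2p}$ by (F1). Using $\|\Gamma\|_\star\le C\|\Gamma\|_F$ and averaging over the choices of pairs gives
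$$\mathbb E\sup_{\|\Gamma\|_F\le t}|\mathcal L(M)-\mathcal L(M_\star)-\mathcal R(M)|\le Ct\sqrt{n_2p}.\tag{10}$$

*Risk.* Let $\hat\Gamma$ correspond to the minimizer. For $t\ge C\sqrt{n_2/p}$, (9), (10) and Markov's inequality give
$$\mathbb P(t<\|\hat\Gamma\|_F\le2t)\le C\sqrt{n_2/p}\,/t.$$
Put $\delta=\|\hat\Gamma\|_F/\sqrt{n_1n_2}\le4\alpha$. Summing over dyadic shells yields $\mathbb P\{\delta>t(n_1p)^{-1/2}\}\le C/t$. This proves (7), and integration gives $\mathbb E\sqrt\delta\le C(n_1p)^{-1/4}$.

The matrix $A_\star+\hat\Gamma/\sqrt{n_1n_2}$ is a shift of $\hat A$. Applying (5) to it shows that $\|\mathcal T(\hat A)-\mathcal T(A_\star)\|_F\le C\sqrt\delta$. The failure of (8) adds at most $C/n_2$ to the risk. ∎

### S.4 The Lower Bound in Theorem 3.2

Let $k=\lfloor1/p\rfloor$, and let $w\in\mathbb R^{n_1}$ equal $k^{-1/2}$ on its first $k$ coordinates and zero elsewhere. In (6), take
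$$\theta=1,\qquad\sigma^2=\sqrt{k/n_1},\qquad\tilde R=w\xi^\top/\sqrt{n_2},\qquad\xi\in\{-1,1\}^{n_2}.$$
The perturbation adds $\beta\xi_j$ to $m_{ij}$ for $i\le k$. Hence $A_\star=\beta A$ has rank at most two and lies in $\mathcal A_2$. Let $X_{ij}\sim N(m_{ij},1)$ and $\pi\equiv1$.

*The priors.* For $\varrho\in\{0,1/16\}$, draw the pairs $(\xi_j,I_j)$, with $I_j\subset\{1,\dots,k\}$, independently from
$$\mathbb P_\varrho(\xi_j=\epsilon,I_j=I)=\tfrac12\left\{p^{|I|}(1-p)^{k-|I|}+\varrho\epsilon(-p)^{|I|}(1-p)^{-k}\right\}.$$
These numbers sum to one, and they are nonnegative because $(1-p)^{2k}\ge1/16$. Since $\sum_I(-p)^{|I|}=(1-p)^k$, we have $\mathbb E_\varrho\xi_j=\varrho$. Set $a_{ij}=1$ if $i\in I_j$, and $a_{ij}=p$ otherwise. Every resulting model satisfies (a)–(c).

*The data have the same law.* Let $S_j$ be the set of observed rows among the first $k$ in column $j$. Given $I_j=I$, it equals $S\supset I$ with probability $p^{|S|-|I|}(1-p)^{k-|S|}$. The part of $\mathbb P_\varrho(\xi_j=\epsilon,S_j=S)$ that depends on $\varrho$ is therefore
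$$\frac{\varrho\epsilon}2\left(\frac p{1-p}\right)^{|S|}\sum_{I\subset S}(-1)^{|I|}=\frac{\varrho\epsilon}2\,1\{S=\emptyset\}.$$
When $S_j=\emptyset$, no observed value depends on $\xi_j$, and this term cancels on summing over $\epsilon$. The two marginal laws of the data are thus identical.

*The targets differ.* As $n_1p\to\infty$, we have $\sigma\to0$ and $|w^\top u|,|w^\top x|\le2\sigma^2$. By Chebyshev's inequality, the unit vector $\xi/\sqrt{n_2}$ has inner product $\varrho+o_P(1)$ with $v$ and $o_P(1)$ with $y$. So $\tilde R$ is within $o_P(1)$ in nuclear norm of an admissible matrix $R=gh^\top$, where $g,h$ are unit vectors and $h^\top v=\varrho$. For this matrix,
$$\|R+txv^\top\|_\star^2=1+t^2+2|t|\sqrt{1-\varrho^2},\qquad\operatorname{dist}(v,\operatorname{row}R)=\sqrt{1-\varrho^2}.$$
Thus $\gamma(R)$ depends only on $\varrho$. By Lemma 3.1, it equals $1$ for $\varrho=0$ and differs from $1$ for $\varrho=1/16$. The two priors therefore concentrate on sets whose $\tau$-values are $c\sigma$ apart. Since $\sigma\asymp(n_1p)^{-1/4}$, (F4) completes the proof. ∎

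### S.5 The Lower Bound in Theorem 3.3

We may reveal every entry, since uniform missingness can be simulated. Put $m=n-2$ and $\rho=c_0n^{-1/(4d-2)}$, with $c_0$ small. Define $\sigma$ by $\beta n\sigma^2=\sqrt{\rho m}$, so that $\sigma\asymp n^{-1/4-1/(16d-8)}$.

*Step 1: the matrices.* Let $\mathcal I_0$ and $\mathcal I_1$ be the odd and the even integers in $\{0,\dots,2d-2\}$, and put $w_l=\binom{2d-2}l$. Finite differencing gives, with $0^0=1$,
$$\sum_{l\in\mathcal I_0}w_ll^j=\sum_{l\in\mathcal I_1}w_ll^j\qquad(0\le j\le2d-3).\tag{11}$$
Identify each of $\{u,x\}^\perp$ and $\{v,y\}^\perp$ with $\mathbb R^m$. Under hypothesis $\iota\in\{0,1\}$, take $g_l$ in the first space and $h_l$ in the second, and use (6) with
$$\tilde R=\sum_{l\in\mathcal I_\iota}\frac{g_l}{\sqrt m}\left(\sqrt{w_l}\,v+\sqrt l\,\frac{h_l}{\sqrt m}\right)^\top,\qquad\theta=\Big(1+\sum_{l\in\mathcal I_0}w_l/l\Big)^{-1/2}.$$
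Each index set has $d-1$ nonzero elements, so the interaction of $A$ has rank at most $d$.

Suppose first that both families $\{g_l/\sqrt m\}$ and $\{h_l/\sqrt m\}$ are orthonormal. Then $\gamma(\tilde R)$ depends only on $d$ and $\iota$. The distance from $v$ to the row space is $\theta$ for $\iota=0$. It is zero for $\iota=1$, because of the term $l=0$. By Lemma 3.1, the two values of $\gamma$ differ.

Let $\mathcal N$ be the set on which the Gram matrices of both families are within $\delta$ of the identity. On $\mathcal N$, orthonormalizing the families changes $\tilde R$ by $O(\delta)$ in nuclear norm. Fix $\delta$ small. For large $n$, Lemma 3.1 then separates the $\tau$-values under the two hypotheses by $c\sigma$.

*Step 2: the priors.* Subtract the known first term of (6) from the data and change bases. The only informative coordinates are $\mathcal Z=(z,Z)\in\mathbb R^m\times\mathbb R^{m\times m}$. They are Gaussian with identity covariance and mean
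$$\mu=\Big(\sqrt\rho\sum_l\sqrt{w_l}\,g_l,\ \ \sqrt{\rho/m}\sum_l\sqrt l\,g_lh_l^\top\Big).$$
Write $|\cdot|$ for the Euclidean norm on this space. Give $(g_l,h_l)_l$ the density proportional to $1_{\mathcal N}\exp(|\mu|^2/2)$ relative to standard Gaussian measure.

This prior is invariant under a common rotation of the $g_l$, and under a common rotation of the $h_l$. Each vector is therefore uniformly oriented, with length $O(\sqrt m)$. With probability $1-o(1)$, all their coordinates in $\mathbb R^n$ are $O(\sqrt{\log n})$. The perturbation of $M$ then has entries $O(\log n/\sqrt n)$, so $A_\star\in\mathcal A_d$.

*Step 3: the marginal laws.* The marginal density of $\mathcal Z$ is proportional to
$$e^{-|\mathcal Z|^2/2}\,\mathbb E\big[1_{\mathcal N}e^{\langle\mathcal Z,\mu\rangle}\big],$$
with the expectation over standard Gaussian $g_l,h_l$. Since $|\mu|=o(\sqrt m)$ on $\mathcal N$, both marginals give probability $1-o(1)$ to the convex set $\mathcal G=\{\|z\|<3\sqrt m,\ \|Z\|<3\sqrt m\}$.

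For $\mathcal Z\in\mathcal G$, tilting the standard Gaussian law by $e^{\langle\mathcal Z,\mu\rangle}$ gives another Gaussian law. Its covariance is within $O(\sqrt\rho)$ of the identity in spectral norm, and its mean has norm $O(\sqrt{\rho m})$. It therefore gives $\mathcal N$ probability $1-o(1)$, uniformly on $\mathcal G$. Hence each marginal is within $o(1)$ in total variation of
$$Q_\iota(d\mathcal Z)\propto1_{\mathcal G}\exp\{-|\mathcal Z|^2/2+\Psi_\iota(\mathcal Z)\}\,d\mathcal Z,\qquad\Psi_\iota=\log\mathbb Ee^{\langle\mathcal Z,\mu\rangle}.$$

*Step 4: comparison.* Put $B=ZZ^\top/m$. Integrating first over $h_l$ and then over $g_l$ gives
$$\begin{aligned}2\Psi_\iota&=\sum_{l\in\mathcal I_\iota}\left\{\rho w_lz^\top(I-\rho lB)^{-1}z-\log\det(I-\rho lB)\right\}\\&=\sum_{j\ge0}\rho^{j+1}\Big(\sum_{l\in\mathcal I_\iota}w_ll^j\Big)z^\top B^jz+\sum_{j\ge1}\frac{\rho^j}j\Big(\sum_{l\in\mathcal I_\iota}l^j\Big)\operatorname{tr}B^j.\end{aligned}$$
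On $\mathcal G$, the product rule yields
$$|\nabla(z^\top B^jz)|\le C^{j+1}\sqrt m,\qquad|\nabla\operatorname{tr}B^j|\le C^j,$$
and both Hessians have spectral norm at most $C^{j+1}$. Thus $\|\nabla^2\Psi_\iota\|\le C\rho\le1/2$.

By (11), the terms $z^\top B^jz$ with $j\le2d-3$ cancel in $\Psi_1-\Psi_0$. Now (F3) gives
$$\mathrm{KL}(Q_1,Q_0)\le C(m\rho^{4d-2}+\rho^2)\le Cc_0^{4d-2}+o(1).$$
For small $c_0$, Pinsker's inequality and (F4) show that the risk is at least $c\sigma$. ∎

### S.6 The Upper Bound in Theorem 3.3

*Step 1: an integral formula.* With the functions in (3), put $z_A(s)=\omega+\mathrm i\sqrt{\phi\psi}$, so that $\operatorname{Im}z_A\ge s$. Shifting $A$ by $tuv^\top$ adds $t$ to $\omega$ and leaves $\phi,\psi,K_{22}$ unchanged. Writing $\sigma_k(\cdot)$ for singular values, the determinant formula for a Schur complement gives
$$\prod_k\{s^2+\sigma_k^2(A+tuv^\top)\}=|z_A(s)+t|^2\det K_{22}.\tag{12}$$
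For $b\geq0$ we have $\int_0^\infty\log(1+b^2/s^2)\,ds=\pi b$, where $\pi$ now denotes the usual constant. This yields a formula of the type introduced by Coulson (1940):
$$F_A(t)-F_A(t')=\frac2\pi\int_0^\infty\log\left|\frac{z_A(s)+t}{z_A(s)+t'}\right|ds.\tag{13}$$

*Step 2: extrapolation.* For $A,A'\in\mathcal A_d$, use primes for the quantities belonging to $A'$, and define
$$e(s)=\left|\frac{\phi'}\phi-1\right|+\left|\frac{\psi'}\psi-1\right|+\frac{|\omega'-\omega|}{\sqrt{\phi\psi}}.$$

**Lemma S.1.** *If $\|D\|,\|D'\|\ge s_0$, then for $0<s\le s_0$,*
$$e(s)\le C\left(\frac{s_0}s\right)^{4d-2}\frac1{s_0}\int_{s_0}^{2s_0}e(t)\,dt.$$

*Proof.* Put $Q(s)=\prod_{k\le d}\{s^2+\sigma_k^2(D)\}\{s^2+\sigma_k^2(D')\}$. By (3), each term of $e$ has the form $|P|/w$, where $P$ is a polynomial of degree at most $4d+2$. The three weights $w$ are $sQ\phi$, $sQ\psi$ and $Q\sqrt{\phi\psi}$.

Let $s\le s_0\le t\le2s_0$. From $s$ to $t$, the two factors of $Q$ with $k=1$ each grow by a factor of at most $5$. Every other factor grows by at most $(t/s)^2$. Thus $Q(t)/Q(s)\le25(t/s)^{4d-4}$. Since $\phi(s)/s$ and $\psi(s)/s$ are nonincreasing, each weight satisfies $w(t)/w(s)\le C(s_0/s)^{4d-2}$.

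Equivalence of norms on polynomials of bounded degree gives, after rescaling, $|P(s)|\le Cs_0^{-1}\int_{s_0}^{2s_0}|P(t)|\,dt$. Dividing by $w(s)$ proves the lemma. ∎

*Step 3: independent copies.* Let $L=\lceil\log n\rceil$, and define $p'\ge p/(L+1)$ by $1-(1-p')^{L+1}=p$. For each observed entry, draw independent Bernoulli($p'$) variables $W^{(0)},\dots,W^{(L)}$, conditioned not to vanish all together. For an unobserved entry, set them all to zero. Unconditionally, these masks are independent.

For each entry, also put $X^{(l)}=X+\sqrt{L+1}(\varepsilon_l-\bar\varepsilon)$, with fresh standard normal $\varepsilon_0,\dots,\varepsilon_L$. These variables are independent $N(m_{ij},L+1)$. The matrices
$$Y_l=W^{(l)}\circ X^{(l)}/(np')=A_\star+N_l\qquad(0\le l\le L)$$
are therefore observable and independent. The entries of $N_l$ are independent and centered, with sub-Gaussian norm at most $CL^{3/2}/n$.

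Set $s_0=C_0L^{3/2}/\sqrt n$, with $C_0$ large. By (F2) and a variance calculation, for fixed vectors $g,h$,
$$\mathbb E\|N_l\|\le s_0/8,\qquad\mathbb E|g^\top N_lh|\le s_0n^{-1/2}\|g\|\|h\|.\tag{14}$$
Also $\|N_0\|\le s_0/8$ with probability at least $1-2e^{-n}$. From now on, condition on such a $Y_0$.

*Step 4: estimating $T_A$.* Let $K=sI+\mathcal J(Y_0)$, and let $\Sigma$ be the diagonal part of $T_{Y_0}(s)$. Define
$$G=0\oplus K_{22}^{-1},\qquad H_1^\top=(I,-K_{12}K_{22}^{-1}),\qquad H_2=\begin{pmatrix}I\\-K_{22}^{-1}K_{21}\end{pmatrix}.$$
Then $\|G\|\le1/s$ and $H_i^\top KH_i=T_{Y_0}$. Taking symmetric parts gives $sH_i^\top H_i=\Sigma$. Hence $U_i=\sqrt sH_i\Sigma^{-1/2}$ has orthonormal columns.

Suppose that $s\ge s_0$ and $\|A-Y_0\|\le s_0/8$, and put $E=\mathcal J(A-Y_0)$. The matrix $H=(I+GE)^{-1}H_2$ has first block $I$, and $(K+E)H$ has second block zero. So $T_A=H_1^\top(K+E)H=T_{Y_0}+H_1^\top EH$. Expanding the inverse,
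$$\Theta_A(s):=\Sigma^{-1/2}(T_A-T_{Y_0})\Sigma^{-1/2}=\frac1s\sum_{j\ge1}(-1)^{j-1}U_1^\top E(GE)^{j-1}U_2.\tag{15}$$
In particular, $\|\Theta_A\|\le1/7$.

We estimate the terms of this series without bias from independent copies, as in Nemirovski (2000). With $E_l=\mathcal J(Y_l-Y_0)$, set
$$\hat\Theta(s)=\frac1s\sum_{j=1}^L(-1)^{j-1}U_1^\top E_1GE_2\cdots GE_jU_2.$$
For $A=A_\star$, the difference between the $j$th products telescopes to
$$\sum_{l=1}^jU_1^\top(E_1G)\cdots(E_{l-1}G)\,\mathcal J(N_l)\,(GE)^{j-l}U_2.$$
The factors on either side of $\mathcal J(N_l)$ are independent of $N_l$. Moreover, the $E_l$ are independent, with $\mathbb E\|E_l\|\le s_0/4$. By (14), the sum has expected norm at most $Cj4^{-(j-1)}s_0/\sqrt n$. The terms of (15) with $j>L$ contribute at most $8^{-L}s_0/s$. Therefore
$$\mathbb E\|\hat\Theta(s)-\Theta_{A_\star}(s)\|\le\frac{Cs_0}{s\sqrt n}.\tag{16}$$

*Step 5: the estimator.* Let $A'$ minimize
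$$\int_{s_0}^n\|\hat\Theta(s)-\Theta_A(s)\|\,ds$$
over the compact set $\{A\in\mathcal A_d:\|A-Y_0\|\le s_0/8\}$. Take $A'=0$ if this set is empty. The resolvent estimator is $\mathcal T(A')$.

Under our conditioning $A_\star$ is feasible. Hence $\|A'-A_\star\|\le s_0/4$ and $\|A'-A_\star\|_F\le Cs_0$. Define $e(s)$ for the pair $A_\star,A'$. For $s\ge s_0$, the bound $\|\Theta\|\le1/7$ places $\phi'/\phi$ and $\psi'/\psi$ in $[3/4,4/3]$. It also gives $e(s)\le C\|\Theta_{A'}-\Theta_{A_\star}\|$. By the choice of $A'$ and (16),
$$\eta:=\frac1{s_0}\int_{s_0}^ne(s)\,ds\qquad\text{satisfies}\qquad\mathbb E\eta\le\frac{C\log n}{\sqrt n}.\tag{17}$$

*Step 6: the risk.* If $\|D\|<s_0$ or $\|D'\|<s_0$, both norms are at most $2s_0$. Theorem 3.1 then gives $|\tau(A')-\tau(A_\star)|\le4s_0$, so the error is at most $Cs_0$.

Otherwise, put $s_1=s_0\min\{1,C_1\eta^{1/(4d-2)}\}$. For large $C_1$, Lemma S.1 gives
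$$e(s)\le\tfrac12(s_1/s)^{4d-2}\qquad(s_1<s<s_0).$$
Write $t=t_{A_\star}$ and $t'=t_{A'}$. By (13), the quantity $\zeta$ of Theorem 3.1 is
$$\zeta=\frac2\pi\int_0^\infty\left\{\log\left|\frac{z_{A_\star}+t'}{z_{A_\star}+t}\right|-\log\left|\frac{z_{A'}+t'}{z_{A'}+t}\right|\right\}ds.$$
We split the integral into three ranges.

- For $s\le s_1$, each logarithm is at most $\log(1+4\alpha/s)$ in absolute value, because $\operatorname{Im}z\ge s$ and $|t-t'|\le4\alpha$. This range contributes at most $C(s_1+1/n)\log n$.
- For $s_1<s\le n$, the ratios $\phi'/\phi$ and $\psi'/\psi$ lie in $[1/2,2]$. Hence $|z_{A_\star}-z_{A'}|\le Ce(s)\min(\operatorname{Im}z_{A_\star},\operatorname{Im}z_{A'})$, and the integrand is at most $Ce(s)$. Since $4d-2\ge2$, this range contributes at most $C(s_1+s_0\eta)$.
- For $s>n$, (12) bounds each logarithm by $C/s^2$, because the shifted matrices have bounded Frobenius norm. This range contributes at most $C/n$.

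Since $\zeta\le2|t-t'|\le8\alpha$, inequality (5) gives $|t-t'|^2\le C\zeta$. In both cases, therefore,
$$\|\mathcal T(A')-\mathcal T(A_\star)\|_F^2\le C\left\{s_0^2+s_0\eta+\left(s_0\eta^{1/(4d-2)}+n^{-1}\right)\log n\right\}.$$
By (17) and Jensen's inequality, the expectation is at most $Cn^{-1/2-1/(8d-4)}\log^3n$. The excluded values of $Y_0$ add at most $Ce^{-n}$. Taking square roots proves the bound. Because the loss is convex, averaging over the auxiliary randomization gives a nonrandomized estimator with no larger risk. ∎

## References

A, Y., Zhang, G., Zeng, Y. and Zhang, B. (2025). Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.

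Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

Coulson, C. A. (1940). On the calculation of the energy in unsaturated hydrocarbon molecules. *Proc. Cambridge Philos. Soc.* 36.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Hoheisel, T. and Paquette, E. (2022). Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization. arXiv:2205.08442.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

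Li, J., Wang, J., Wong, R. K. W. and Chan, K. C. G. (2024). A pairwise pseudo-likelihood approach for matrix completion with informative missingness. *NeurIPS*.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62.

Moon, H. R. and Weidner, M. (2018, revised 2026). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *J. Mach. Learn. Res.* 13.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738. Springer.

Nghia, T. T. A. (2024). Geometric characterizations of Lipschitz stability for convex optimization problems. arXiv:2402.05215.

Thépaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

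Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, H., Zhang, Y. and Xu, Y. (2026). Smoothing bias and direction recovery at boundary minima of the nuclear norm along matrix lines. arXiv:2611.22963.

Wang, J., Wong, R. K. W., Mao, X. and Chan, K. C. G. (2021). Matrix completion with model-free weighting. *ICML*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
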